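\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}'}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\pem}{p_{\mathrm{em}}}
\newcommand{\fw}{\mathrm{fw}}
\newcommand{\cold}{\mathsf{c}}
\newcommand{\sun}{\mathsf{s}}
\newcommand{\diff}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
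\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Heat Storage with Short Forecasts]{The Exact Price of Short Forecasts in Heat Storage Optimization and a Forward Price Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle


\medskip
\noindent
{\bf Abstract. }
A prosumer with a heat storage trades with a district heating network at fixed prices and without rate limits. Each trade is made before the next heat balance is known, and shortfalls are covered at an emergency price. We allow the heat balances to be arbitrarily dependent and non-stationary. The controller receives nothing about the future except the conditional law of the next balance. We construct an explicit controller that solves the Bellman recursion for marginal values forward in time. If the prosumer is on average a net consumer, its expected bill is at most $\rho$ times that of an optimal policy which knows the whole model. The constant $\rho<2$ is given in closed form by the three prices. It does not depend on the horizon, the capacity or the distributions, and the bound allows proportional heat losses. For net producers the same bound holds for a friction cost.

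We then prove that $\rho$ is optimal for the lossless storage: no controller that sees a fixed number of periods ahead guarantees a smaller factor. Finally, for the lossless storage the exact forecast may be replaced by $N$ independent draws from it, and the factor becomes $\rho+O(\sqrt{\log N/N})$, with a constant that depends only on the prices.

\section{Introduction}
\noindent
A household with solar collectors, a hot water tank and access to a district heating network has to decide every hour how much heat to buy or sell. The decision takes effect with a delay, so it is made before the production and the demand of that hour are known.

\citet{BD26} formulate this problem as a Markov decision process with independent heat balances. They show that two time-dependent thresholds describe an optimal policy, and they approximate the thresholds by a policy gradient algorithm. Their thresholds for the present hour depend on the distributions of all later hours, so a model of the whole remaining horizon is needed. Moreover, weather is persistent, and the authors name independence among the unrealistic features of their model. What a controller can more realistically obtain is a probabilistic forecast for the near future, for instance in the form of an ensemble.

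In this work we determine how much is lost when such a forecast is all that the controller has. We keep the fixed selling, buying and emergency prices $0<\pout<\pin<\pem$ of \citet{BD26}, but we drop every assumption on the heat balances except integrability. The controller is told the conditional law of the next balance. It competes with a policy that knows the law of the whole process and may have long-range weather information. For net consumers, the best possible guarantee for the ratio of the expected bills turns out to be
\begin{equation}\label{eq:rho-intro}
\rho=1+\frac{\pin-\pout}{\pem}\Big(\pout f(\pout)+(\pem-\pin)f(\pin)\Big),
\end{equation}
where $f$ is the probability density on $[\pout,\pin]$ with
\begin{equation}\label{eq:f}
f(\lambda)\ \propto\ \lambda^{\frac{\pout}{\pin-\pout}}\,(\pem-\lambda)^{\frac{\pem-\pin}{\pin-\pout}} .
\end{equation}
This number is always smaller than $2$. For the prices in the numerical example of \citet{BD26} it is about $1.69$.

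The model remains stylized. We allow proportional heat losses in the upper bound, but we do not treat rate limits, time-varying prices or delays of more than one period.

{\em Related literature.}
Two-threshold policies go back to the cash balance problem of \citet{EF69}; for batteries see \citet{vdV13}. Finite-sample guarantees for policy gradient methods over such policies are given by \citet{CHZ24} and \citet{BD26}. For general dependence, \citet{CCG25} and \citet{ZJ25} approximate the optimal policy of multistage problems up to an additive error $\varepsilon T$. They need to simulate the future conditionally on arbitrary histories. \citet{XMX24} learn the best base-stock policy from complete sample trajectories with arbitrary dependence. The dual-balancing policy of \citet{LPRS07} is within a factor $2$ of the optimum for inventory problems with correlated demand. There stock cannot be sold back, and the policy uses the conditional law of the cumulative demand over the remaining horizon. Storage controllers that need no distributional model are studied by \citet{QCYR16}, who prove an additive bound on the average cost, and by \citet{AN26}, who bound the regret against a fixed class of policies.

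The closest earlier work is on online convex optimization with switching costs on the real line. \citet{LWAT13} give a $3$-competitive algorithm and \citet{Ban15} a $2$-competitive one. The factor $2$ is optimal by \citet{AS18} and \citet{AQ18}. In the lossless case, subtracting the cumulative heat balance from the storage level turns our problem into one of this type, with the expected penalty of the next period as the convex cost. We have not found this link in the literature, but it makes $2$ the factor to beat. The general theory ignores that a shortfall or an overflow also resets the storage. The exact ratio depends on this feature and is smaller than $2$ for all prices.

Several of our tools are known. We cut the storage into thin layers, as in \citet{MT08} and \citet{GT08}. Our price function plays the role of the derivative of a work function in the sense of \citet{BLS92} and \citet{Ban15}. Averaging over a random threshold is the device of the randomized ski rental algorithm of \citet{KMMO94}. Value functions that are propagated forward appear in portfolio theory in \citet{MZ09}. The lower bound uses the averaging principle of \citet{Yao77}.

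{\em Our contribution.}
Our first result is a controller that attains the factor \eqref{eq:rho-intro} with exact one-step forecasts (Theorem~\ref{thm:upper}). It is obtained from the equation that determines the thresholds in \citet{BD26}. We solve this equation for the next marginal value instead of the present one, and we average the resulting thresholds with the density \eqref{eq:f}. No training and no backward recursion are needed. The guarantee holds for the bill of a net consumer, and for a friction cost in general.

Our second result is the matching lower bound for the lossless storage (Theorem~\ref{thm:lower}). It holds for randomized controllers and for every fixed length of the forecast window. In the worst case, a forecast for the next week is therefore worth no more than a forecast for the next hour. Memory, on the other hand, is essential. If two thresholds are a fixed function of the current forecasts, then the factor is at least $\pem/(\pin-\pout)$ (Proposition~\ref{prop:thresholds}), which is unbounded over the prices.

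Our third result concerns imperfect forecasts. Forecast errors enter the guarantee additively (Theorem~\ref{thm:robust}). For the lossless storage, an ensemble of $N$ independent draws gives the factor $\rho+O(\sqrt{\log N/N})$, uniformly in the horizon, the capacity and the distributions (Theorem~\ref{thm:ensemble}).

{\em Outline of the paper.}
Section~\ref{sec:model} describes the model and the information of a controller. Section~\ref{sec:optimal} presents the algorithm and the two matching bounds. Imperfect forecasts are treated in Section~\ref{sec:imperfect}, and Section~\ref{sec:numerics} evaluates the constant. The proofs are in the appendix.

\section{The prosumer heat storage problem with short forecasts}\label{sec:model}
We write $x^+\coloneqq\max\{x,0\}$, $x^-\coloneqq(-x)^+$ and $[x]_l^u\coloneqq\min\{u,\max\{l,x\}\}$. Let $T\in\N$ be the horizon, $\TT\coloneqq\{0,\dots,T-1\}$, and let $P>0$ be the capacity. The prices satisfy $0<\pout<\pin<\pem$. We denote the spread and the emergency markup by
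\[
s\coloneqq\pin-\pout,\qquad m\coloneqq\pem-\pin .
\]

\begin{assumption}\label{ass:basic}
On a probability space with a filtration $(\F_t)_{t=0}^T$ we are given
\begin{enumerate}[(I)]
\item an $\F_0$-measurable initial level $X_0\in[0,P]$ and integrable, $\F_t$-measurable heat balances $Z_t$, $t=1,\dots,T$,
\item $\F_t$-measurable retention factors $\gamma_t\in(0,1]$, $t\in\TT$.
\end{enumerate}
\end{assumption}

A \emph{policy} $\pi$ is an adapted sequence $(Y_t)_{t\in\TT}$ in $[0,P]$. At time $t$ the level is moved from $X_t$ to $Y_t$ by trading. The next level, the shortfall and the overflow are
\[
X_{t+1}\coloneqq[\gamma_tY_t+Z_{t+1}]_0^P,\quad
S_{t+1}\coloneqq(\gamma_tY_t+Z_{t+1})^-,\quad
O_{t+1}\coloneqq(\gamma_tY_t+Z_{t+1}-P)^+ .
\]
Heat left at time $T$ is sold. The \emph{bill} of $\pi$ is
\[
B^\pi\coloneqq\sum_{t\in\TT}\Big(\pin(Y_t-X_t)^+-\pout(Y_t-X_t)^-+\pem S_{t+1}\Big)-\pout X_T .
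\]
We call the storage \emph{lossless} if $\gamma_t\equiv1$. For a lossless storage and independent heat balances, $-B^\pi$ is the total reward in \citet{BD26}. The prosumer is a \emph{net consumer} if $\E[X_0+Z_1+\dots+Z_T]\le0$.

The filtration is arbitrary. For example, $\F_0$ may already contain the weather of the whole year. A policy may use all of this information and may be tailored to the law of the process. A controller sees much less.

\begin{definition}
Let $L\in\N$. The \emph{forecast with window $L$} at time $t$ is the regular conditional law of $(Z_{t+1},\dots,Z_{\min\{t+L,T\}})$ given $\F_t$. For $L=1$ we denote it by $Q_t$. A \emph{controller with window $L$} chooses $Y_t$ as a measurable function of $X_0$, $Z_1,\dots,Z_t$, $\gamma_0,\dots,\gamma_t$, the forecasts up to time $t$ and an independent random seed. The function may depend on $t$, $T$, $P$ and the prices, but not otherwise on the process.
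\end{definition}

Let $f$ and $\rho$ be given by \eqref{eq:f} and \eqref{eq:rho-intro}, and put
\begin{equation}\label{eq:p0}
\varphi(\lambda)\coloneqq\int_\lambda^{\pin}f(\xi)\diff\xi,\qquad
p_0\coloneqq\frac{s\,\pout f(\pout)}{\rho-1},\qquad
a\coloneqq\pin-p_0,\qquad b\coloneqq p_0-\pout .
\end{equation}

\begin{lemma}\label{lem:constants}
We have $1<\rho<2$ and $\pout<p_0<\pin$.
\end{lemma}

The proof is in Appendix~\ref{app:A}. The bill of a net producer can be negative, and then a ratio of bills has no meaning. We therefore compare the bill with a frictionless settlement of the net balance at the price $p_0$.

\begin{definition}
The \emph{friction cost} of a policy $\pi$ is $C^\pi\coloneqq B^\pi+p_0(X_0+Z_1+\dots+Z_T)$.
\end{definition}

The added term does not depend on $\pi$, so both criteria have the same optimal policies. Let $\tau(z)\coloneqq az^++bz^-$ and $Y_T\coloneqq0$. Summing the identities $X_{t+1}=\gamma_tY_t+Z_{t+1}+S_{t+1}-O_{t+1}$ gives
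\begin{equation}\label{eq:friction}
C^\pi=\sum_{t=0}^T\tau(Y_t-X_t)+\sum_{t\in\TT}\Big((\pem-p_0)S_{t+1}+p_0O_{t+1}+p_0(1-\gamma_t)Y_t\Big).
\end{equation}
All terms in \eqref{eq:friction} are non-negative. In particular, the expected bill of a net consumer is non-negative.

\section{Optimal controller}\label{sec:optimal}

\subsection{The forward price algorithm}
We start from the lossless model with independent heat balances that have densities. There \citet[Section~3]{BD26} obtain the two thresholds by equating
\begin{equation}\label{eq:backward}
\pem\,\PP(x+Z_{t+1}<0)+\E\big[V_{t+1}'(x+Z_{t+1})\1_{\{0\le x+Z_{t+1}\le P\}}\big]
\end{equation}
with $\pin$ and with $\pout$, where $V_{t+1}$ is the value function. Expression \eqref{eq:backward} is the value of a thin layer of heat at height $x$. With some probability $q^-$ the layer prevents a shortfall, with some probability $q^+$ it is lost, and otherwise it stays in the tank. If its value in the last case is a number $\mu$, then its present value is
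\[
\lambda=\pem q^-+(1-q^--q^+)\mu .
\]
Dynamic programming computes $\lambda$ from $\mu$. We compute $\mu$ from $\lambda$. For $\lambda\in[\pout,\pin]$ and $q=(q^-,q^+)$ with $q^\pm\ge0$ and $q^-+q^+<1$ let
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda,q)\coloneqq\left[\frac{\lambda-\pem q^-}{1-q^--q^+}\right]_{\pout}^{\pin}.
\end{equation}
If $q^-+q^+=1$, let $\Lambda(\lambda,q)\coloneqq\pout$ when $\lambda<\pem q^-$, and $\Lambda(\lambda,q)\coloneqq\pin$ otherwise.

Used in this direction, $\lambda$ is best read as the net cost of having kept the layer filled. A risk of shortfall lowers it, and a risk of loss raises it. The algorithm fills the fraction $\varphi(\mu)$ of a layer whose updated cost is $\mu$.

\begin{algorithm}[H]
\caption{Forward price algorithm}\label{alg:fw}
\begin{algorithmic}
\Require Initial level $X_0$
\State Set $\lambda_0(x)=\pout$ for $0\le x<X_0$ and $\lambda_0(x)=\pin$ for $X_0\le x\le P$
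\For{$t\in\TT$}
\State Receive $\gamma_t$ and the forecast $Q_t$. For $x\in[0,P]$ set
\State \quad $q_t^-(x)=\gamma_t\,Q_t\big((-\infty,-\gamma_tx)\big)$ and $q_t^+(x)=1-\gamma_t+\gamma_t\,Q_t\big((P-\gamma_tx,\infty)\big)$
\State Update the prices: $\mu_t(x)=\Lambda\big(\lambda_t(x),q_t(x)\big)$ for $x\in[0,P]$
\State Trade to the level $Y_t=\int_0^P\varphi(\mu_t(x))\diff x$
\State Extend $\mu_t$ by $\pout$ on $(-\infty,0)$ and by $\pin$ on $(P,\infty)$
\State Observe $Z_{t+1}$ and set $\lambda_{t+1}(x)=\mu_t\big((x-Z_{t+1})/\gamma_t\big)$ for $x\in[0,P]$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fw} is a deterministic controller with window $1$. We mark its bill and its friction cost by the superscript $\fw$. The following theorem is our first main result. It is proved in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:basic}, every policy $\pi$ satisfies
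\begin{equation}\label{eq:main}
\E C^{\fw}\le\rho\,\E C^\pi .
\end{equation}
If the prosumer is a net consumer, then also
\begin{equation}\label{eq:main-bill}
\E B^{\fw}\le\rho\,\E B^\pi .
\end{equation}
\end{theorem}

\begin{remark}
The level $Y_t$ is an average of thresholds. For $\xi\in(\pout,\pin)$, the inequality $\mu_t(x)<\xi$ is equivalent to
\[
\lambda_t(x)-\xi<(\pem-\xi)q_t^-(x)-\xi q_t^+(x).
\]
The right-hand side is non-increasing in $x$. By induction, $\lambda_t$ and $\mu_t$ are non-decreasing, so the inequality holds on an initial segment of $[0,P]$. If $\vartheta_t(\xi)$ is the length of this segment, then $Y_t=\int\vartheta_t(\xi)f(\xi)\diff\xi$ by Fubini's theorem.
\end{remark}

\subsection{Optimality of the factor}
Our second main result shows that $\rho$ cannot be lowered in \eqref{eq:main} or in \eqref{eq:main-bill}. This remains true if we allow a longer window, randomization and an additive constant. The proofs for this subsection are in Appendix~\ref{app:B}.

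\begin{theorem}\label{thm:lower}
Let the storage be lossless and $X_0=0$. Let $L\in\N$, $0\le\rho'<\rho$ and $K\ge0$. Then there is a horizon $T$ such that the following holds for every controller $\kappa$ with window $L$, where $(\F_t)$ is the filtration generated by the heat balances.
\begin{itemize}
\item[a)] There are independent heat balances with values in $\{-P,0,P\}$ and a policy $\pi$ such that $\E C^\kappa>\rho'\,\E C^\pi+K$.
\item[b)] There are heat balances with values in $\{-P,0,P\}$ and $Z_1+\dots+Z_T=0$, and a policy $\pi$, such that $\E B^\kappa>\rho'\,\E B^\pi+K$. These heat balances form independent blocks of $L+2$ periods.
\end{itemize}
\end{theorem}

In the proof, the weather alternates between a cold and a sunny regime according to a two-state Markov chain. The controller may know the law of this chain, while the policy $\pi$ knows its path. The loss therefore comes from the missing long-range information, and it would persist if the statistics of the weather were known exactly.

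Algorithm~\ref{alg:fw} accumulates small risks over time in the function $\lambda_t$. A simpler idea is to recompute two thresholds in each period from the current forecasts alone, as receding horizon control does. The next result shows the limits of this idea.

\begin{proposition}\label{prop:thresholds}
Let the storage be lossless and $X_0=0$. Let $\kappa$ be given by $Y_t=[X_t]_{l_t}^{u_t}$, where the thresholds $0\le l_t\le u_t\le P$ are a fixed function of the current forecast with window $L$, the same for all $t$ and $T$. Let $\rho'\ge0$, and suppose that $\E B^\kappa\le\rho'\,\E B^\pi$ for all horizons, all net consumers with independent heat balances and all policies $\pi$. Then $\rho'\ge\pem/(\pin-\pout)$.
\end{proposition}

\section{The algorithm with imperfect forecasts}\label{sec:imperfect}
Algorithm~\ref{alg:fw} can be run with any probability measures $\widehat Q_t$ in place of $Q_t$. The results of this section are proved in Appendix~\ref{app:C}. We measure the error of a forecast by
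\[
d(Q,\widehat Q)\coloneqq\int_{-P}^P\big|Q((-\infty,z])-\widehat Q((-\infty,z])\big|\diff z,
\]
which is at most the $1$-Wasserstein distance.

\begin{theorem}\label{thm:robust}
Let Assumption~\ref{ass:basic} hold, and run Algorithm~\ref{alg:fw} with $\F_t$-measurable forecasts $\widehat Q_t$. Then every policy $\pi$ satisfies
\[
\E C^{\fw}\le\rho\,\E C^\pi+2\pem\sum_{t\in\TT}\E\,d(Q_t,\widehat Q_t).
\]
\end{theorem}

The additive term may be large compared with the friction cost. When the error is due to sampling, it can be absorbed into the factor.

\begin{assumption}\label{ass:ensemble}
Let $N\ge2$. In addition to Assumption~\ref{ass:basic} we require:
\begin{enumerate}[(I)]
\item The storage is lossless.
\item For $t\in\TT$ there are $\F_{t+1}$-measurable random variables $Z_{t+1}^{(1)},\dots,Z_{t+1}^{(N)}$ such that $Z_{t+1},Z_{t+1}^{(1)},\dots,Z_{t+1}^{(N)}$ are conditionally i.i.d.\ given $\F_t$.
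\item At time $t$ the algorithm receives the empirical measure $\widehat Q_t$ of $Z_{t+1}^{(1)},\dots,Z_{t+1}^{(N)}$ in place of $Q_t$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:ensemble}
There is a constant $c$, depending only on the prices, with the following property. If Assumption~\ref{ass:ensemble} holds and $\varepsilon_N\coloneqq c\sqrt{\log N/N}<1$, then every policy $\pi$ satisfies
\[
\E C^{\fw}\le\frac{\rho}{1-\varepsilon_N}\,\E C^\pi .
\]
For a net consumer the same inequality holds for the expected bills.
\end{theorem}

\begin{remark}
If the heat balances are independent, then $N$ independent recorded episodes provide such an ensemble. The number of episodes needed for the factor $\rho+\varepsilon$ thus depends only on $\varepsilon$ and the prices. This complements the bounds of \citet{BD26}, which reach the optimum to any accuracy but depend on the horizon, on density bounds and on the probability of extreme heat balances.

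With an ensemble, $\lambda_t$ is a step function that gains at most $2N+2$ jumps per period. The integral in Algorithm~\ref{alg:fw} is then a finite sum of values of $\varphi$, which is an incomplete beta integral.
\end{remark}

\section{Numerical values}\label{sec:numerics}
Table~\ref{tab:values} evaluates \eqref{eq:rho-intro} and \eqref{eq:p0}; no simulation is involved. The first row uses the prices of \citet{BD26}. The last column is the lower bound of Proposition~\ref{prop:thresholds}. In the second row $f(\lambda)=\frac6{13}\lambda(3-\lambda)$ and $\rho=21/13$.

\begin{table}[htbp]
\centering
\caption{The optimal factor $\rho$ and the price $p_0$, rounded to two decimals.}\label{tab:values}
\begin{tabular}{ccc|cc|c}
\hline
$\pout$&$\pin$&$\pem$&$\rho$&$p_0$&$\pem/(\pin-\pout)$\\
\hline
$0.4$&$1$&$3$&$1.69$&$0.62$&$5$\\
$1$&$2$&$3$&$1.62$&$1.50$&$3$\\
$1$&$2$&$6$&$1.74$&$1.40$&$6$\\
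$4$&$5$&$10$&$1.87$&$4.49$&$10$\\
\hline
\end{tabular}
\end{table}

Two classical constants appear as limits. If $\pin\downarrow\pout$ with the other prices fixed, then $sf\to1$ uniformly and $\rho\to2$, the factor of \citet{Ban15}. If $\pout\downarrow0$, then
\[
\rho\to\Big(1-\big(1-\pin/\pem\big)^{\pem/\pin}\Big)^{-1}.
\]
For $\pem/\pin\to\infty$ this tends to $e/(e-1)$, the ski rental ratio of \citet{KMMO94}.

\appendix

\section{Proof of Lemma~\ref{lem:constants} and Theorem~\ref{thm:upper}}\label{app:A}
Let $\xi$ be an auxiliary random variable with density $f$, and write $\E_\xi$ for its expectation. We abbreviate $A\coloneqq\pem-p_0=m+a$. By \eqref{eq:f},
\begin{equation}\label{eq:ode}
sf'(\lambda)=\Big(\frac{\pout}{\lambda}-\frac{m}{\pem-\lambda}\Big)f(\lambda).
\end{equation}
For $\lambda\in[\pout,\pin]$ define
\[
u(\lambda)\coloneqq m\,\E_\xi\frac{(\lambda-\xi)^+}{\pem-\xi},\qquad
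v(\lambda)\coloneqq\pout\,\E_\xi\frac{(\xi-\lambda)^+}{\xi},
\]
and let $U_1\coloneqq u+a(1-\varphi)$ and $U_0\coloneqq v+b\varphi$. The function $U_1$ will be the potential of a layer that the competing policy keeps filled, and $U_0$ that of a layer it keeps empty. The density $f$ is chosen so that their difference is affine.

\begin{lemma}\label{lem:affine}
For $\lambda\in[\pout,\pin]$ we have $U_1(\lambda)-U_0(\lambda)=\rho(\lambda-p_0)$.
\end{lemma}

\begin{proof}
Let $\Psi\coloneqq u-v-s\varphi$. Since $a+b=s$, we have $U_1-U_0=\Psi+a$. Moreover, $u''=mf/(\pem-\lambda)$ and $v''=\pout f/\lambda$. Hence $\Psi''=u''-v''+sf'=0$ by \eqref{eq:ode}, and we may extend $\Psi$ to an affine function on $\R$. The definitions give
\[
u+(\pem-\lambda)u'=m(1-\varphi),\qquad v-\lambda v'=\pout\,\varphi .
\]
At $\pout$ we have $u=u'=0$ and $\varphi=1$. At $\pin$ we have $v=v'=\varphi=0$. Therefore
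\begin{align*}
\Psi(0)&=\Psi(\pout)-\pout\Psi'(\pout)=-\pin-s\,\pout f(\pout),\\
\Psi(\pem)&=\Psi(\pin)+m\Psi'(\pin)=m+smf(\pin).
\end{align*}
By \eqref{eq:rho-intro}, the slope $(\Psi(\pem)-\Psi(0))/\pem$ equals $\rho$. By \eqref{eq:p0}, $\Psi(0)+a=-\rho p_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constants}]
Clearly $\rho>1$. Lemma~\ref{lem:affine} at the two endpoints gives $(\rho-1)a=u(\pin)>0$ and $(\rho-1)b=v(\pout)>0$. Thus $a,b>0$. Since $m<\pem-\xi$ and $\pout<\xi$ almost surely,
\[
(\rho-1)s=u(\pin)+v(\pout)<\E_\xi[\pin-\xi]+\E_\xi[\xi-\pout]=s. \qedhere
\]
\end{proof}

The definitions of $U_0$ and $U_1$ now give
\begin{equation}\label{eq:Ubounds}
U_1(\pout)=U_0(\pin)=0,\qquad 0\le U_1\le A,\qquad b\varphi\le U_0\le p_0 .
\end{equation}
Since $-b\le\lambda-p_0\le a$, Lemma~\ref{lem:affine} also implies
\begin{equation}\label{eq:switch}
U_{o'}(\lambda)-U_o(\lambda)\le\rho\,\tau(o'-o),\qquad o,o'\in\{0,1\}.
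\end{equation}

Next we consider one layer during one period. Let $q=(q^-,q^+)$ with $q^\pm\ge0$ and $|q|\coloneqq q^-+q^+\le1$. For $y\in[0,1]$, $\lambda,\mu\in[\pout,\pin]$ and $o\in\{0,1\}$ put
\begin{align*}
h(y;q)&\coloneqq Aq^-(1-y)+p_0q^+y,\\
\ell(\lambda,\mu;q)&\coloneqq\tau\big(\varphi(\mu)-\varphi(\lambda)\big)+h(\varphi(\mu);q),\\
R_o(\lambda,\mu;q)&\coloneqq\ell(\lambda,\mu;q)+(1-|q|)U_o(\mu)-U_o(\lambda)-\rho\,h(o;q).
\end{align*}
All three expressions are affine in $q$.

\begin{lemma}\label{lem:step}
If $\mu=\Lambda(\lambda,q)$, then $R_0(\lambda,\mu;q)\le0$ and $R_1(\lambda,\mu;q)\le0$.
\end{lemma}

\begin{proof}
Let $r\coloneqq(1-|q|)\mu+\pem q^--\lambda$. By the definition of $\Lambda$, $r>0$ implies $\mu=\pout$ and $r<0$ implies $\mu=\pin$. Hence one of the two cases below applies. Lemma~\ref{lem:affine} gives $R_1-R_0=\rho r$. If $r=0$, then
\begin{equation}\label{eq:mart}
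(1-|q|)(\mu-\xi)-(\lambda-\xi)=\xi q^+-(\pem-\xi)q^- .
\end{equation}
We use the representations $\varphi(\lambda)=\E_\xi\1_{\{\xi>\lambda\}}$ and
\[
U_1(\lambda)=\E_\xi\Big[\1_{\{\xi<\lambda\}}\Big(a+m\frac{\lambda-\xi}{\pem-\xi}\Big)\Big],\qquad
U_0(\lambda)=\E_\xi\Big[\1_{\{\xi>\lambda\}}\Big(b+\pout\frac{\xi-\lambda}{\xi}\Big)\Big].
\]

\smallskip\noindent
\emph{Case 1: $\mu\le\lambda$ and $r\ge0$.} Here $R_0\le R_1$. We write
\[
\ell(\lambda,\mu;q)+(1-|q|)U_1(\mu)-U_1(\lambda)=\E_\xi\,\psi(\xi)
\]
by means of these representations. For $\xi>\lambda$ we have $\psi(\xi)=p_0q^+$. For $\mu<\xi<\lambda$,
\[
\psi(\xi)=a+p_0q^+-a-m\frac{\lambda-\xi}{\pem-\xi}\le p_0q^+ .
\]
If $\pout<\xi<\mu$, then $r=0$. By \eqref{eq:mart} and $A=m+a$,
\[
\psi(\xi)=Aq^--a|q|+m\frac{\xi q^+-(\pem-\xi)q^-}{\pem-\xi}
=\Big(\frac{m\xi}{\pem-\xi}-a\Big)q^+\le(\pin-a)q^+=p_0q^+ .
\]
Thus $R_1\le(1-\rho)p_0q^+\le0$.

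\smallskip\noindent
\emph{Case 2: $\mu\ge\lambda$ and $r\le0$.} Here $R_1\le R_0$. We define $\psi$ in the same way with $U_0$ in place of $U_1$. For $\xi<\lambda$ we have $\psi(\xi)=Aq^-$. For $\lambda<\xi<\mu$,
\[
\psi(\xi)=b+Aq^--b-\pout\frac{\xi-\lambda}{\xi}\le Aq^- .
\]
If $\mu<\xi<\pin$, then $r=0$. By \eqref{eq:mart} and $p_0=\pout+b$,
\[
\psi(\xi)=p_0q^+-b|q|+\pout\frac{(\pem-\xi)q^--\xi q^+}{\xi}
=\Big(\frac{\pout(\pem-\xi)}{\xi}-b\Big)q^-\le Aq^- ,
\]
because $\pout(\pem-\xi)/\xi\le\pem-\pout$. Thus $R_0\le(1-\rho)Aq^-\le0$.
\end{proof}

We now pass from single layers to the whole storage. A \emph{profile} is a sequence of measurable functions $y_t\colon[0,P]\to[0,1]$, $t\in\TT$. We extend each of them by $1$ on $(-\infty,0)$ and by $0$ on $(P,\infty)$, and we put $y_T\coloneqq0$. The profiles before trading are
\[
\check y_0(x)\coloneqq\1_{\{x<X_0\}},\qquad \check y_{t+1}(x)\coloneqq y_t\big((x-Z_{t+1})/\gamma_t\big).
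\]
For $x\in[0,P]$ let $I_{t+1}(x)$ be the pair with components
\[
I_{t+1}^-(x)\coloneqq\gamma_t\1_{\{\gamma_tx+Z_{t+1}<0\}},\qquad
I_{t+1}^+(x)\coloneqq1-\gamma_t+\gamma_t\1_{\{\gamma_tx+Z_{t+1}>P\}} .
\]
Then $\E[I_{t+1}(x)\mid\F_t]=q_t(x)$. The cost of a profile is
\[
\widetilde C(y)\coloneqq\sum_{t=0}^T\int_0^P\tau(y_t-\check y_t)\diff x+\sum_{t\in\TT}\int_0^Ph(y_t;I_{t+1})\diff x+C_0,
\]
where $C_0\coloneqq\sum_{t\in\TT}\big(A(\gamma_tP+Z_{t+1})^-+p_0(Z_{t+1}-P)^+\big)\ge0$ is the cost of the shortfall and overflow that no policy can avoid.

\begin{lemma}\label{lem:layers}
On every sample path, the friction cost of the levels $Y_t\coloneqq\int_0^Py_t\diff x$ is at most $\widetilde C(y)$. Equality holds if $y_t(x)=\1_{\{x<Y_t\}}$ for all $t$.
\end{lemma}

\begin{proof}
Fix $t\in\TT$ and put
\[
\widetilde X\coloneqq\int_0^P\check y_{t+1}\diff x,\qquad
\widetilde S\coloneqq\int_{-\infty}^0(1-\check y_{t+1})\diff x,\qquad
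\widetilde O\coloneqq\int_P^\infty\check y_{t+1}\diff x .
\]
The substitution $x\mapsto\gamma_tx+Z_{t+1}$ gives $\gamma_tY_t+Z_{t+1}=\widetilde X-\widetilde S+\widetilde O$ and
\begin{align*}
\widetilde S&=\int_0^PI_{t+1}^-(1-y_t)\diff x+(\gamma_tP+Z_{t+1})^-,\\
\widetilde O+(1-\gamma_t)Y_t&=\int_0^PI_{t+1}^+\,y_t\diff x+(Z_{t+1}-P)^+ .
\end{align*}
Since $\widetilde X\in[0,P]$, we have $S_{t+1}\le\widetilde S$ and $O_{t+1}\le\widetilde O$. Moreover,
\[
\widetilde X-X_{t+1}=(\widetilde S-S_{t+1})-(\widetilde O-O_{t+1}).
\]
The function $\tau$ is sublinear, so
\[
\tau(Y_{t+1}-X_{t+1})\le\int_0^P\tau(y_{t+1}-\check y_{t+1})\diff x+a(\widetilde S-S_{t+1})+b(\widetilde O-O_{t+1}).
\]
As $a\le A$ and $b\le p_0$, it follows that
\[
\tau(Y_{t+1}-X_{t+1})+AS_{t+1}+p_0O_{t+1}\le\int_0^P\tau(y_{t+1}-\check y_{t+1})\diff x+A\widetilde S+p_0\widetilde O .
\]
Also $\tau(Y_0-X_0)\le\int_0^P\tau(y_0-\check y_0)\diff x$. Summing and using \eqref{eq:friction} proves the inequality. For indicator profiles, $\check y_{t+1}(x)=\1_{\{x<\gamma_tY_t+Z_{t+1}\}}$, and every step is an equality.
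\end{proof}

Algorithm~\ref{alg:fw} has the profile $y_t=\varphi(\mu_t)$, with $\check y_t=\varphi(\lambda_t)$ on $[0,P]$. We denote its cost by $\widetilde C^{\fw}$. By Lemma~\ref{lem:layers},
\begin{equation}\label{eq:Cfw}
C^{\fw}\le\widetilde C^{\fw}=\sum_{t\in\TT}\int_0^P\ell(\lambda_t,\mu_t;I_{t+1})\diff x+b\int_0^P\varphi(\lambda_T)\diff x+C_0 .
\end{equation}
For a policy $\pi$ with levels $Y_t^\pi$, let $o_t(x)\coloneqq\1_{\{x<Y_t^\pi\}}$. Then $C^\pi=\widetilde C(o)$.

\begin{lemma}\label{lem:pathwise}
Run Algorithm~\ref{alg:fw} with arbitrary forecasts. Then on every sample path
\[
\widetilde C^{\fw}-\rho\,C^\pi\le\sum_{t\in\TT}\int_0^PR_{o_t(x)}\big(\lambda_t(x),\mu_t(x);I_{t+1}(x)\big)\diff x .
\]
\end{lemma}

\begin{proof}
Let $\Phi_t\coloneqq\int_0^PU_{\check o_t(x)}(\lambda_t(x))\diff x$. By \eqref{eq:Ubounds}, $\Phi_0=0$, and $U_{o_t(x)}(\mu_t(x))=0$ for $x\notin[0,P]$. The substitution $x\mapsto\gamma_tx+Z_{t+1}$ therefore gives
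\[
\Phi_{t+1}=\int_0^P\gamma_t\1_{\{0\le\gamma_tx+Z_{t+1}\le P\}}U_{o_t}(\mu_t)\diff x=\int_0^P(1-|I_{t+1}|)\,U_{o_t}(\mu_t)\diff x .
\]
By \eqref{eq:switch}, $\int_0^PU_{o_t}(\lambda_t)\diff x\le\Phi_t+\rho\int_0^P\tau(o_t-\check o_t)\diff x$. Hence the $t$-th term of the sum in the lemma is at least
\[
\int_0^P\ell(\lambda_t,\mu_t;I_{t+1})\diff x-\rho\int_0^P\big(\tau(o_t-\check o_t)+h(o_t;I_{t+1})\big)\diff x+\Phi_{t+1}-\Phi_t .
\]
Since $o_T=0$, \eqref{eq:Ubounds} and \eqref{eq:switch} give
\[
\Phi_T\ge b\int_0^P\varphi(\lambda_T)\diff x-\rho\int_0^P\tau(o_T-\check o_T)\diff x .
\]
The whole sum is thus at least $(\widetilde C^{\fw}-C_0)-\rho(C^\pi-C_0)\ge\widetilde C^{\fw}-\rho C^\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The functions $\lambda_t$, $\mu_t$, $q_t$ and $o_t$ are jointly measurable with respect to $\F_t$ and the Borel sets of $[0,P]$. The function $R_o$ is bounded and affine in its last argument. For every $x$, Lemma~\ref{lem:step} therefore gives
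\[
\E\big[R_{o_t(x)}(\lambda_t(x),\mu_t(x);I_{t+1}(x))\mid\F_t\big]=R_{o_t(x)}\big(\lambda_t(x),\mu_t(x);q_t(x)\big)\le0 .
\]
All costs are integrable because the $Z_t$ are. Now \eqref{eq:main} follows from \eqref{eq:Cfw}, Lemma~\ref{lem:pathwise} and Fubini's theorem. In terms of bills, \eqref{eq:main} reads
\[
\E B^{\fw}\le\rho\,\E B^\pi+(\rho-1)p_0\,\E[X_0+Z_1+\dots+Z_T],
\]
which implies \eqref{eq:main-bill}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:thresholds}}\label{app:B}
By scaling we may assume $P=1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove both parts together, with $\theta=1$ for a) and $\theta=0$ for b). Let $\alpha\coloneqq m/s$ and $\beta\coloneqq\pout/s$, and let $\delta>0$ be small. The constants in $O(\cdot)$ depend only on the prices. Put
\[
\Gamma\coloneqq\frac{\pout(m+\theta a)+\theta mb}{m+\pout}>0 .
\]

\medskip
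\noindent\emph{Step 1: the instances.}
The horizon consists of $n$ \emph{days} with $L+2$ periods each. An instance is a sequence of regimes $M_1,\dots,M_n\in\{\cold,\sun\}$, which we call cold and sunny. The first $L$ heat balances of each day are zero. In the next period, the \emph{active} one, an \emph{event} occurs with probability $\delta$, independently from day to day. Without an event the heat balance is zero. With an event it is $-1$ on a cold day and $+1$ on a sunny day. The last heat balance of the day is $\theta-1$ times that of the active period.

For fixed regimes and $\theta=1$, all heat balances are independent. For $\theta=0$ the days are independent and each has total balance zero, so that bill and friction cost coincide.

We draw the regimes from a stationary Markov chain $M_0,\dots,M_{n+1}$. It leaves $\cold$ with probability $\alpha\delta/(1-\delta)$ and leaves $\sun$ with probability $\beta\delta/(1-\delta)$. A day is then cold with probability $\pout/(m+\pout)$. Below, $\E$ includes the average over the regimes. A forecast issued on day $k$ does not reach the active period of day $k+1$. Hence the decisions of $\kappa$ on day $k$ are functions of its seed, the past heat balances and $M_1,\dots,M_k$.

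\medskip
\noindent\emph{Step 2: the cost of a controller.}
Let $r_k\coloneqq\pin$ if $M_k=\cold$ and $r_k\coloneqq\pout$ otherwise. Then $d_k\coloneqq\E[r_{k+1}\mid M_k]$ lies in $[\pout,\pin]$, and
\begin{equation}\label{eq:dk}
(1-\delta)d_k=\begin{cases}\pin-\delta\pem,&M_k=\cold,\\ \pout,&M_k=\sun.\end{cases}
\end{equation}
Let $x_k$ be the level at the start of day $k$, let $y$ be the level after the trade in its active period, and let $B_k$ be the bill of the day. A trade of signed size $z$ costs at least $pz$ for every $p\in[\pout,\pin]$. The trades up to and including the active period therefore cost at least $r_k(y-x_k)$. A cold event adds $\pem(1-y)$.

Let $\bar x$ be the level at which the day would end without a trade in its last period. Thus $\bar x=y$ if there is no event, $\bar x=1-\theta$ after a cold event, and $\bar x=\theta$ after a sunny event. The bill of the last period is at least $d_k(x_{k+1}-\bar x)$. This is clear if its heat balance is zero. Otherwise $\theta=0$, an event has occurred, and $x_{k+1}=\bar x$ whatever is traded. The bill of the period is then non-negative: after a cold event the tank is empty, and after a sunny event every unit sold causes one unit of shortfall.

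We now average over the event, given everything before it, and use \eqref{eq:dk}. On a cold day, the conditional mean of $B_k+r_kx_k-d_kx_{k+1}$ is at least
\[
\pin y+\delta\pem(1-y)-(1-\delta)d_ky-\delta(1-\theta)d_k=\delta\big(\pem-(1-\theta)d_k\big)\ge\delta(m+\theta\pin).
\]
On a sunny day it is at least
\[
\pout y-(1-\delta)d_ky-\delta\theta d_k=-\delta\theta\pout+O(\delta^2).
\]
By the Markov property, $\E[d_kx_{k+1}]=\E[r_{k+1}x_{k+1}]$, so the sum over $k$ telescopes. We have $x_1=0$, and the final sale earns $\pout x_{n+1}\le r_{n+1}x_{n+1}$. The mean total balance of a day is $-\theta\delta$ if it is cold and $\theta\delta$ if it is sunny. After adding $p_0$ times this balance, the two bounds become $\delta(m+\theta a)$ and $\delta\theta b+O(\delta^2)$. Hence every controller satisfies
\begin{equation}\label{eq:online}
\E C^\kappa\ge n\delta\,\Gamma-O(n\delta^2).
\end{equation}

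\medskip
\noindent\emph{Step 3: a policy that knows the regimes.}
Fix the regimes. Let $\pi$ be optimal among the policies that trade only in active periods and only to the levels $0$ and $1$. Let $J_k(i)$ be the optimal expected bill of such policies from day $k$ and level $i$ on, and let $D_k\coloneqq J_k(0)-J_k(1)$. Then $J_{n+1}(0)=0$ and $D_{n+1}=\pout$. If $G_k(i)$ denotes the corresponding value after the trade, then
\[
J_k(0)=\min\{G_k(0),\pin+G_k(1)\},\qquad J_k(1)=\min\{G_k(1),G_k(0)-\pout\}.
\]
Suppose that $D_{k+1}\in[\pout,\pin]$. On a cold day,
\[
G_k(1)=J_{k+1}(1)+\theta\delta D_{k+1},\qquad G_k(0)-G_k(1)=\delta\pem+(1-\delta)D_{k+1}\ge\pout ,
\]
so $J_k(1)=G_k(1)$. On a sunny day,
\[
G_k(0)=J_{k+1}(0)-\theta\delta D_{k+1},\qquad G_k(0)-G_k(1)=(1-\delta)D_{k+1}\le\pin ,
\]
so $J_k(0)=G_k(0)$. It follows that
\begin{equation}\label{eq:D}
D_k=\begin{cases}\min\{\pin,\ D_{k+1}+\delta(\pem-D_{k+1})\},&M_k=\cold,\\ \max\{\pout,\ (1-\delta)D_{k+1}\},&M_k=\sun,\end{cases}
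\end{equation}
and $D_k\in[\pout,\pin]$. We add $p_0$ times the mean balance of day $k$ to $J_k(0)-J_{k+1}(0)$. This shows that, given the regimes, the expected friction cost of $\pi$ is $\sum_{k=1}^nc_k$, where
\[
c_k\coloneqq\begin{cases}D_k-D_{k+1}+\theta\delta(D_{k+1}-p_0),&M_k=\cold,\\ \theta\delta(p_0-D_{k+1}),&M_k=\sun.\end{cases}
\]

\medskip
\noindent\emph{Step 4: a Poisson equation.}
For a continuous function $g$ on $[\pout,\pin]$ put
\[
\nu_\cold(g)\coloneqq\int_{\pout}^{\pin}\frac{g(\lambda)f(\lambda)}{\pem-\lambda}\diff\lambda+\frac{g(\pin)f(\pin)}{\alpha},\qquad
\nu_\sun(g)\coloneqq\int_{\pout}^{\pin}\frac{g(\lambda)f(\lambda)}{\lambda}\diff\lambda+\frac{g(\pout)f(\pout)}{\beta}.
\]
Lemma~\ref{lem:affine} gives $u'-v'+sf=\rho$. At the two endpoints this says that $\nu_\cold(1)=\rho/m$ and $\nu_\sun(1)=\rho/\pout$. By \eqref{eq:rho-intro} and \eqref{eq:p0},
\[
\nu_\cold(\pem-\lambda)=1+sf(\pin)=1+\frac{(\rho-1)A}{m},\qquad
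\nu_\sun(\lambda)=1+sf(\pout)=1+\frac{(\rho-1)p_0}{\pout}.
\]
Consequently $\nu_\cold(\lambda-p_0)=a/m$ and $\nu_\sun(p_0-\lambda)=b/\pout$. Define
\[
g_\cold(\lambda)\coloneqq\Gamma/\rho-\theta(\lambda-p_0),\qquad g_\sun(\lambda)\coloneqq\Gamma/\rho-\theta(p_0-\lambda).
\]
By the definition of $\Gamma$,
\begin{equation}\label{eq:solv}
\nu_\cold(g_\cold)+\nu_\sun(g_\sun)=\Gamma\Big(\frac1m+\frac1{\pout}\Big)-\theta\Big(\frac am+\frac b{\pout}\Big)=1 .
\end{equation}
We define a smooth function $\Delta$ on $[\pout,\pin]$ by
\[
f(\lambda)\Delta(\lambda)=-\frac{g_\sun(\pout)f(\pout)}{\beta}+\int_{\pout}^\lambda\Big(1-\frac{g_\cold(z)}{\pem-z}-\frac{g_\sun(z)}{z}\Big)f(z)\diff z ,
\]
and we put $w_\cold\coloneqq g_\cold-\alpha\Delta$ and $w_\sun\coloneqq g_\sun+\beta\Delta$. Then $w_\sun(\pout)=0$, and \eqref{eq:solv} gives $w_\cold(\pin)=0$. By \eqref{eq:ode},
\[
\Delta'=1-\frac{w_\cold}{\pem-\lambda}-\frac{w_\sun}{\lambda}.
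\]
Hence there are smooth functions $H_\cold$ and $H_\sun$ with
\[
H_\cold'=\frac{w_\cold}{\pem-\lambda}-1,\qquad H_\sun'=-\frac{w_\sun}{\lambda},\qquad H_\sun-H_\cold=\Delta .
\]

\medskip
\noindent\emph{Step 5: the cost of the informed policy.}
On a cold day,
\[
D_k-D_{k+1}+H_\cold(D_k)-H_\cold(D_{k+1})=\int_{D_{k+1}}^{D_k}\frac{w_\cold(z)}{\pem-z}\diff z=\delta w_\cold(D_k)+O(\delta^2).
\]
Indeed, if $D_k<\pin$, then the interval has length $\delta(\pem-D_{k+1})$ by \eqref{eq:D}, and the integrand is Lipschitz. If $D_k=\pin$, then $w_\cold(D_k)=0$, so both the length and the integrand are $O(\delta)$. In the same way, using $w_\sun(\pout)=0$, we obtain on a sunny day
\[
H_\sun(D_k)-H_\sun(D_{k+1})=\int_{D_k}^{D_{k+1}}\frac{w_\sun(z)}{z}\diff z=\delta w_\sun(D_k)+O(\delta^2).
\]
Since $D_k-D_{k+1}=O(\delta)$, the definitions of $c_k$, $w_\cold$ and $w_\sun$ yield
\begin{equation}\label{eq:poisson}
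c_k+H_{M_k}(D_k)-H_{M_k}(D_{k+1})=\frac{\delta\Gamma}{\rho}-\delta\big(\alpha\1_{\{M_k=\cold\}}-\beta\1_{\{M_k=\sun\}}\big)\Delta(D_k)+O(\delta^2).
\end{equation}
The variable $D_k$ is a function of $M_k,\dots,M_n$. A stationary two-state chain is reversible, so
\[
\E\big[H_{M_{k-1}}(D_k)-H_{M_k}(D_k)\mid M_k,\dots,M_n\big]=\frac{\delta}{1-\delta}\big(\alpha\1_{\{M_k=\cold\}}-\beta\1_{\{M_k=\sun\}}\big)\Delta(D_k).
\]
Adding this to \eqref{eq:poisson} gives
\[
\E\big[c_k+H_{M_{k-1}}(D_k)-H_{M_k}(D_{k+1})\big]=\delta\Gamma/\rho+O(\delta^2).
\]
The sum over $k$ telescopes, and therefore
\begin{equation}\label{eq:informed}
\E C^\pi=n\delta\,\Gamma/\rho+O(n\delta^2+1).
\end{equation}

By \eqref{eq:online} and \eqref{eq:informed},
\[
\E[C^\kappa-\rho'C^\pi]\ge n\delta\,\Gamma(1-\rho'/\rho)-O(n\delta^2+1).
\]
We first choose $\delta$ small and then $n$ large, independently of $\kappa$, so that the right-hand side exceeds $K$. The left-hand side is an average over regime sequences. At least one of these sequences gives the required instance.
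\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thresholds}]
All heat balances in this proof are independent. We call a period cold if its balance is $-1$ with probability $\delta$ and $0$ otherwise. Sunny periods are defined in the same way with $+1$. Let $l_\delta$ be the lower threshold of $\kappa$ for a window of $L$ cold periods, and let $u_\delta$ be its upper threshold for a window of $L$ sunny periods.

First take $L$ cold periods. A policy that never trades has expected bill $\pem L\delta$. The controller buys $l_\delta$ at time $0$, so $B^\kappa\ge C^\kappa\ge al_\delta$ by \eqref{eq:friction}. Hence $l_\delta\to0$ as $\delta\to0$.

Next take $Z_1=1$, followed by $L$ sunny periods and a last balance of $-1-L\delta$. The mean total balance is zero, and never trading again costs $\pem L\delta$. The controller has $X_1=1$ and sells $1-u_\delta$ at time $1$. Thus $\E B^\kappa=\E C^\kappa\ge b(1-u_\delta)$, and $u_\delta\to1$ as $\delta\to0$.

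Finally take $n$ cold periods followed by $n$ sunny periods. The mean total balance is again zero. Keeping the tank full in the cold periods and empty in the sunny ones has expected friction cost at most $s(n\delta+1)$. The controller has $Y_t=l_\delta$ for $t\le n-L$. For $n\le t\le2n-L$ it has $Y_t=u_\delta$ once the first positive balance has occurred. Counting only shortfalls and overflows in \eqref{eq:friction}, we obtain
\[
\big((n-L)\delta-1\big)\big((\pem-p_0)(1-l_\delta)+p_0u_\delta\big)\le\E C^\kappa\le\rho's(n\delta+1).
\]
We divide by $n\delta$, let $n\to\infty$ and then let $\delta\to0$. This gives $\pem\le\rho's$.
\end{proof}

\section{Proof of the Results in Section~\ref{sec:imperfect}}\label{app:C}
Fix $t\in\TT$ and $x\in[0,P]$, and drop both from the notation. Let $q$ be computed from the true forecast $Q_t$, and let $\hat q$ be computed from $\widehat Q_t$. The algorithm uses $\mu=\Lambda(\lambda,\hat q)$, so $R_o(\lambda,\mu;\hat q)\le0$ by Lemma~\ref{lem:step}. Since $R_o$ is affine in its last argument,
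\begin{equation}\label{eq:error}
R_o(\lambda,\mu;q)\le e_o^-(\mu)(q^--\hat q^-)+e_o^+(\mu)(q^+-\hat q^+),
\end{equation}
with the coefficients
\[
e_o^-\coloneqq A(1-\varphi)-U_o-\rho A(1-o),\qquad e_o^+\coloneqq p_0\varphi-U_o-\rho p_0o .
\]

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
As in the proof of Theorem~\ref{thm:upper}, $\E[R_o(\lambda,\mu;I)\mid\F_t]=R_o(\lambda,\mu;q)$. By \eqref{eq:Ubounds}, $\rho<2$ and $A+p_0=\pem$, we have $|e_o^\pm|\le2\pem$. The substitutions $z=-\gamma_tx$ and $z=P-\gamma_tx$ map $[0,P]$ into $[-P,0]$ and into $[0,P]$, respectively. They give
\[
\int_0^P\big(|q_t^--\hat q_t^-|+|q_t^+-\hat q_t^+|\big)\diff x\le d(Q_t,\widehat Q_t).
\]
The claim follows from \eqref{eq:error}, \eqref{eq:Cfw} and Lemma~\ref{lem:pathwise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ensemble}]
Write $\E_t$ for the conditional expectation given $\F_t$. The quantities $\lambda$, $o$ and $q$ are $\F_t$-measurable. Given $\F_t$, the pair $I$ is independent of the ensemble, and hence of $\mu$. Therefore
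\[
\E_tR_o(\lambda,\mu;I)=\E_tR_o(\lambda,\mu;q),\qquad \E_t\ell(\lambda,\mu;I)=\E_t\ell(\lambda,\mu;q).
\]
Since $\E_t\hat q=q$, we may replace $e_o^\pm(\mu)$ by $e_o^\pm(\mu)-e_o^\pm(\lambda)$ when we take expectations in \eqref{eq:error}. Put
\[
D\coloneqq|\varphi(\mu)-\varphi(\lambda)|,\qquad \eta\coloneqq|q^--\hat q^-|+|q^+-\hat q^+|\le2 .
\]
The functions $e_o^\pm$ are Lipschitz, and $D\ge|\mu-\lambda|\min f$ with $\min f>0$. Hence there is a constant $c_1$, depending only on the prices, with
\begin{equation}\label{eq:bias}
\E_tR_o(\lambda,\mu;I)\le c_1\,\E_t[D\eta].
\end{equation}

We compare the right-hand side with the cost of the layer. Let $a_0\coloneqq\min\{a,b\}$ and $\zeta\coloneqq q^-(1-\varphi(\lambda))+q^+\varphi(\lambda)$. Since $A,p_0\ge a_0$ and $|q|\le1$,
\begin{equation}\label{eq:costlower}
\ell(\lambda,\mu;q)\ge a_0\big(D+q^-(1-\varphi(\mu))+q^+\varphi(\mu)\big)\ge a_0\max\{D,\zeta\}.
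\end{equation}
As $\gamma_t=1$, the numbers $N\hat q^-$ and $N\hat q^+$ count the members with $x+Z_{t+1}^{(i)}<0$ and with $x+Z_{t+1}^{(i)}>P$, respectively. By the definition of $\Lambda$, $\hat q^-=0$ implies $\mu\ge\lambda$, and $\hat q^+=0$ implies $\mu\le\lambda$. Thus
\begin{equation}\label{eq:count}
D\le(1-\varphi(\lambda))N\hat q^-+\varphi(\lambda)N\hat q^+ .
\end{equation}

Let $\eta_0\coloneqq2\sqrt{\log N/N}+2/N$. The inequality of \citet{Hoe63} states that the average of $N$ independent variables in $[0,1]$ deviates from its mean by more than $z$ with probability at most $2\exp(-2Nz^2)$. Given $\F_t$, the event $\{\eta>\eta_0-2/N\}$ therefore has probability at most $4/N^2$. Replacing one member by an independent copy changes $\eta$ by at most $2/N$. So $\{\eta>\eta_0\}$ has probability at most $4/N^2$ even conditionally on any one member. Summing over the members gives
\[
\E_t\big[N\hat q^\pm\1_{\{\eta>\eta_0\}}\big]\le4q^\pm/N .
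\]
With \eqref{eq:count} and \eqref{eq:costlower} we obtain
\[
\E_t[D\eta]\le\eta_0\,\E_tD+\frac8N\,\zeta\le\frac{\eta_0+8/N}{a_0}\,\E_t\ell(\lambda,\mu;I).
\]
We choose $c$, depending only on the prices, such that $c_1(\eta_0+8/N)/a_0\le\varepsilon_N$ for all $N\ge2$. Now we integrate \eqref{eq:bias} over $x$ and sum over $t$. Lemma~\ref{lem:pathwise} and \eqref{eq:Cfw} give
\[
\E\widetilde C^{\fw}-\rho\,\E C^\pi\le\varepsilon_N\,\E\widetilde C^{\fw}.
\]
Since $C^{\fw}\le\widetilde C^{\fw}$, this proves the first assertion. The assertion on the bills follows as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albers and Quedenfeld(2018)]{AQ18}
Albers, S. and J. Quedenfeld (2018). Optimal algorithms for right-sizing data centers. In: \emph{Proceedings of SPAA 2018}, pp.~363--372.

\bibitem[Antoniadis and Schewior(2018)]{AS18}
Antoniadis, A. and K. Schewior (2018). A tight lower bound for online convex optimization with switching costs. In: \emph{Approximation and Online Algorithms (WAOA 2017)}, pp.~164--175.

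\bibitem[Asgari and Neely(2026)]{AN26}
Asgari, K. and M.~J. Neely (2026). Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.

\bibitem[Bansal et~al.(2015)]{Ban15}
Bansal, N., A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior and C. Stein (2015). A 2-competitive algorithm for online convex optimization with switching costs. In: \emph{APPROX/RANDOM 2015}, pp.~96--109.

\bibitem[B\"auerle and D\"ottling(2026)]{BD26}
B\"auerle, N. and F. D\"ottling (2026). Optimality of threshold policies for heat storage optimization and a policy gradient algorithm. arXiv:2610.37853.

\bibitem[Borodin et~al.(1992)]{BLS92}
Borodin, A., N. Linial and M.~E. Saks (1992). An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM} 39, 745--763.

\bibitem[Cetin et~al.(2025)]{CCG25}
Cetin, S., Y. Chen and D.~A. Goldberg (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

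\bibitem[Chen et~al.(2024)]{CHZ24}
Chen, X., Y. Hu and M. Zhao (2024). Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138.

\bibitem[Eppen and Fama(1969)]{EF69}
Eppen, G.~D. and E.~F. Fama (1969). Cash balance and simple dynamic portfolio problems with proportional costs. \emph{International Economic Review} 10, 119--133.

\bibitem[Guo and Tomecek(2008)]{GT08}
Guo, X. and P. Tomecek (2008). Connections between singular control and optimal switching. \emph{SIAM Journal on Control and Optimization} 47, 421--443.

\bibitem[Hoeffding(1963)]{Hoe63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Karlin et~al.(1994)]{KMMO94}
Karlin, A.~R., M.~S. Manasse, L.~A. McGeoch and S. Owicki (1994). Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11, 542--571.

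\bibitem[Levi et~al.(2007)]{LPRS07}
Levi, R., M. P\'al, R.~O. Roundy and D.~B. Shmoys (2007). Approximation algorithms for stochastic inventory control models. \emph{Mathematics of Operations Research} 32, 284--302.

\bibitem[Lin et~al.(2013)]{LWAT13}
Lin, M., A. Wierman, L.~L.~H. Andrew and E. Thereska (2013). Dynamic right-sizing for power-proportional data centers. \emph{IEEE/ACM Transactions on Networking} 21, 1378--1391.

\bibitem[Muharremoglu and Tsitsiklis(2008)]{MT08}
Muharremoglu, A. and J.~N. Tsitsiklis (2008). A single-unit decomposition approach to multiechelon inventory systems. \emph{Operations Research} 56, 1089--1103.

\bibitem[Musiela and Zariphopoulou(2009)]{MZ09}
Musiela, M. and T. Zariphopoulou (2009). Portfolio choice under dynamic investment performance criteria. \emph{Quantitative Finance} 9, 161--170.

\bibitem[Qin et~al.(2016)]{QCYR16}
Qin, J., Y. Chow, J. Yang and R. Rajagopal (2016). Online modified greedy algorithm for storage control under uncertainty. \emph{IEEE Transactions on Power Systems} 31, 1729--1743.

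\bibitem[van de Ven et~al.(2013)]{vdV13}
van de Ven, P.~M., N. Hegde, L. Massouli\'e and T. Salonidis (2013). Optimal control of end-user energy storage. \emph{IEEE Transactions on Smart Grid} 4, 789--797.

\bibitem[Xie et~al.(2024)]{XMX24}
Xie, Y., W. Ma and L. Xin (2024). VC theory for inventory policies. arXiv:2404.11509.

\bibitem[Yao(1977)]{Yao77}
Yao, A.~C. (1977). Probabilistic computations: toward a unified measure of complexity. In: \emph{Proceedings of FOCS 1977}, pp.~222--227.

\bibitem[Zhang and Jaillet(2025)]{ZJ25}
Zhang, J. and P. Jaillet (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

\end{thebibliography}

\end{document}
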